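# A Dependency-Graph Dichotomy for Head-Body Relativized Equivalence of Non-Ground Answer-Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two programs are $\langle H,B\rangle$-equivalent if they have the same answer sets in every context whose head predicates are in $H$ and whose body predicates are in $B$. For propositional programs, all these notions are decidable. With variables, strong equivalence remains decidable and uniform equivalence does not. We locate the border exactly in terms of the signed predicate dependency graph, for safe function-free programs with unrestricted arities and no built-in predicates. For every graph and every choice of $H$ and $B$, equivalence of programs whose dependencies lie in the graph is either in coNEXPTIME or $\Pi^0_1$-complete. We give polynomial-time criteria that tell which case applies, one for normal and one for disjunctive programs. In particular, uniform equivalence of disjunctive programs is decidable for a graph if and only if no negated predicate lies on a positive cycle. There are also graphs for which strong and uniform equivalence are decidable while a notion between them is not.

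## 1 Introduction

Whether one logic program may replace another depends on what surrounds it. Strong equivalence (Lifschitz et al. 2001) admits arbitrary surrounding programs, and uniform equivalence (Sagiv 1988; Eiter and Fink 2003) admits sets of facts. Woltran (2008) placed both notions and their relativizations in one family, $\langle H,B\rangle$-equivalence, by giving the context separate alphabets for heads and bodies. He characterized this family for propositional programs and showed that its decision problem is $\Pi^P_2$-complete. Truszczyński and Woltran (2009) refined the complexity analysis.

Programs written in practice contain variables, and there the members of the family differ in kind. Strong equivalence is decidable (Lin 2002) and coNEXPTIME-complete (Eiter et al. 2005). For Datalog, uniform equivalence is decidable (Sagiv 1988), but equivalence over extensional inputs is not (Shmueli 1993). With negation, uniform equivalence is undecidable too (Halevy et al. 2001; Eiter et al. 2005). This happens already for Horn programs with one negative constraint, as Eiter et al. (2007) showed in their study of stratified and acyclic programs. Oetsch and Tompits (2008) considered relativized notions for non-ground programs.

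These results concern individual notions and individual program classes. We answer the general question:

> Given the alphabets $H$ and $B$ and the positive and negative dependencies between predicates, is $\langle H,B\rangle$-equivalence decidable for programs with these dependencies?

For safe function-free programs without built-ins, we identify three obstructions for normal programs and three for disjunctive programs. If the graph contains no obstruction, inequivalent programs are separated by a context with exponentially many constants, and equivalence is in coNEXPTIME. If it contains one, equivalence is undecidable for that very graph, with arities as part of the input. So no criterion based on the dependency graph and the alphabets can certify more decidable cases.

Three consequences stand out.

- Uniform equivalence is decidable whenever no negated predicate is positively recursive in the union of the two programs. Disjunction, constraints, unstratified negation and recursion through other predicates are all allowed.
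- If the context may write every predicate, it suffices for decidability that $B$ meets every positive cycle.
- Decidability can be lost and regained as $B$ grows from uniform to strong equivalence.

We build on several known ideas. Lemma 1 restates Woltran's witness characterization. The simulation of grammars is due to Shmueli (1993), and the use of a negative constraint in undecidability proofs to Eiter et al. (2007). We also use saturation (Eiter and Gottlob 1995) and the connection between unfounded sets and loops (Lee and Lifschitz 2003).

## 2 Background

Fix an infinite set of constants. A *program* is a finite set of rules
$$a_1\vee\dots\vee a_l\leftarrow b_1,\dots,b_k,\ \mathit{not}\,c_1,\dots,\mathit{not}\,c_n\qquad(l,k,n\ge0)$$
without function symbols or built-in predicates. Rules are *safe*: every variable occurs in some $b_i$. A rule is *normal* if $l\le1$. It is a *constraint*, with head written $\bot$, if $l=0$.

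An *interpretation* is a finite set of ground atoms. For a set $A$ of predicates, an *$A$-atom* is an atom with predicate in $A$, and $Y|_A$ is the set of $A$-atoms of $Y$. For a set $\Delta$ of constants, $Y{\restriction}\Delta$ is the set of atoms of $Y$ over $\Delta$. We write $X+a$ and $X-a$ for adding and removing an atom. Sets $\Delta$ always contain the constants of the programs considered. By safety, a rule instance whose positive body is over $\Delta$ is entirely over $\Delta$.

The *reduct* $P^Y$ consists of the ground instances of $P$ that have no negated atom in $Y$, with their negative bodies deleted. An *answer set* of $P$ is a $Y$ that is a minimal model of $P^Y$ (Gelfond and Lifschitz 1991).

Let $H$ and $B$ be finite sets of predicates. A *context* is a program with head predicates in $H$ and body predicates in $B$. We write $P\equiv_{\langle H,B\rangle}Q$ if $P\cup R$ and $Q\cup R$ have the same answer sets for every context $R$. If $H$ contains all predicates, then $B=H$ gives strong equivalence and $B=\emptyset$ gives uniform equivalence.

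Following Woltran (2008), a model $Y$ of $P$ is *$H$-total* if no $Z\subsetneq Y$ with $Z|_H=Y|_H$ satisfies $P^Y$. An atom $a\in Y$ is *supported* if some rule of $P^Y$ has its body in $Y$ and has $a$ as its only head atom in $Y$. In an $H$-total model every atom $a$ outside $H$ is supported, since otherwise $Y-a\models P^Y$.

## 3 The General Framework

**Definition 1.** A *profile* $G$ consists of a finite set $V$ of predicate names, a specification of which of them belong to $H$ and to $B$, and *positive* and *negative* edges from $V$ to $V\cup\{\bot\}$. An instance $(P,Q,H,B)$ *conforms* to $G$ if it respects this specification and the following hold.

1. If $p\in V$ occurs in the positive (negative) body of a rule of $P\cup Q$, there is a positive (negative) edge from $p$ to every head predicate of that rule, or to $\bot$ if the rule is a constraint.
2. Every predicate of $P\cup Q$ outside $V$ is an *input*: it belongs to $H$ and occurs only in positive bodies.

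Arities belong to the instance. Every instance conforms to its own dependency graph. We put $N=V\setminus H$, and we regard $\bot$ as lying outside $B$.

A *walk* uses positive edges only. A vertex *reaches* another if a walk, possibly of length 0, leads there. A *cycle* is a closed walk of positive length. A walk is *outside $B$* if none of its vertices is in $B$. A *negative source* is a vertex with an outgoing negative edge.

**Definition 2.** A vertex is *terminal* if every vertex it reaches is in $B$ and is not a negative source.

Let $v\in V\cap H$. A vertex $q$ is an *anchor* for $v$ if it reaches

- (a) $\bot$, or
- (b) $v$, or
- (c) a vertex $w$ that has a negative edge to some $u$, where $u=v$ or there is a walk from $u$ to $v$ with all vertices but the last in $N$.

A vertex $g$ *masks* $v$ if there is a walk of positive length from $g$ to $v$ and a negative edge from $g$ to an anchor for $v$.

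Masking is what allows a rule for $v$ to be redundant in all $H$-total models and still matter in their reducts.

**Definition 3.** The *obstructions for normal programs* are:

- **(N1)** A cycle lies inside $N$.
- **(N2)** A negative edge leads from $N$ to a non-terminal vertex.
- **(N3)** Some $g$ masks some $v$, a walk outside $B$ leads from $v$ to a cycle outside $B$, and this cycle reaches $B$ or $g$.

The *obstructions for disjunctive programs* are:

- **(D1)** A cycle lies inside $N$.
- **(D2)** $N=\emptyset$, and a negative source $g$ reaches a cycle outside $B$ that reaches $B$ or $g$.
- **(D3)** $N\ne\emptyset$, there is a negative edge, and one of the following holds:
  - (a) some negative source is not in $H\cap B$;
  - (b) a cycle outside $B$ reaches $B$;
  - (c) some vertex that reaches $B$ has a positive edge from a vertex in $N$ and a positive edge from a vertex outside $B$ (possibly the same one).

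All of these can be tested in polynomial time.

**Theorem 1.** Let $G$ be a profile, and consider $\langle H,B\rangle$-equivalence for instances that conform to $G$.

1. For normal programs, the problem is in coNEXPTIME if $G$ has none of (N1)–(N3), and is $\Pi^0_1$-complete otherwise.
2. For disjunctive programs, the problem is in coNEXPTIME if $G$ has none of (D1)–(D3), and is $\Pi^0_1$-complete otherwise.

If an obstruction-free $G$ is part of the input, both problems are coNEXPTIME-complete.

**Example 1.** Let $V=\{g,c,b\}\subseteq H$, with positive edges $g\to c$, $c\to c$, $c\to b$ and a negative edge from $g$ to $\bot$. Then $g$ masks $c$. For $B=\emptyset$ there is no obstruction, because the cycle at $c$ reaches neither $B$ nor $g$. For $B=\{b\}$, both (N3) and (D2) occur. Once $c\in B$, there is again no obstruction. So uniform and strong equivalence are decidable for this graph, and an intermediate notion is not. ◇

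## 4 Characterizations and Small Counterexamples

### 4.1 Escapes

Let $F\subseteq Y|_H$ and $W\subseteq Y|_B$. A *$P$-escape* for $(F,W)$ in $Y$ is a model $X$ of $P^Y$ with $F\subseteq X\subsetneq Y$ and $X\cap W=\emptyset$.

**Lemma 1.** $P\equiv_{\langle H,B\rangle}Q$ iff $P$ and $Q$ have the same $H$-total models and, in each of them, the same pairs $(F,W)$ have escapes.

*Proof.* An interpretation $Y$ is $H$-total for $P$ iff it is an answer set of $P\cup Y|_H$. For such a $Y$, consider the context
$$R=F\cup\{a\leftarrow w\mid a\in Y|_H,\ w\in W\}.$$
A model $X\subseteq Y$ of $P^Y\cup R$ that meets $W$ contains $Y|_H$, and so equals $Y$. Hence $Y$ is an answer set of $P\cup R$ iff $(F,W)$ has no $P$-escape. This proves necessity.

For sufficiency, note that if $X\models R^Y$ for a context $R$, then every $X'$ with $X'|_H\supseteq X|_H$ and $X'|_B\subseteq X|_B$ satisfies $R^Y$. So an answer set $Y$ of $P\cup R$ is $H$-total for $P$, and hence for $Q$. If some $X\subsetneq Y$ satisfied $(Q\cup R)^Y$, it would be a $Q$-escape for $(X|_H,\,Y|_B\setminus X)$. A $P$-escape for this pair would satisfy $(P\cup R)^Y$, which is impossible. The other inclusion is symmetric. ∎

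### 4.2 Shrinking models

For the rest of Section 4, assume that no cycle lies inside $N$, and let $m$ be the size of the instance. We call an object *small* if it involves at most $2^{p(m)}$ constants for a polynomial $p$. The polynomial may grow from one construction to the next, but only a fixed number of constructions are composed.

By induction along $N$, a model is $H$-total iff all its atoms outside $H$ are supported.

A *$P$-tree* in $Y$ is a finite tree of ground atoms built as follows. The root and every $N$-atom are expanded by a rule of $P^Y$ that has this atom in its head and no other head atom in $Y$. The children are the body atoms of that rule. All other nodes are $H$-atoms and are called *leaves*. Since $N$ is acyclic, trees have height at most $m+1$ and are small. In an $H$-total model, every $N$-atom is the root of a tree whose nodes lie in the model.

**Lemma 2.** Suppose that $P$ and $Q$ negate only predicates from $H$.

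1. For every $H$-total model $Y$ of $P$ and every small $\Delta$, there are a small $\Delta'\supseteq\Delta$ and an $H$-total model $Y^\circ\subseteq Y{\restriction}\Delta'$ of $P$ such that $Y^\circ{\restriction}\Delta=Y{\restriction}\Delta$ and $Y^\circ|_H=(Y{\restriction}\Delta')|_H$.
2. If $P$ and $Q$ have different $H$-total models, then one of them has a small $H$-total model that is not a model of the other.

*Proof.* (1) Choose a tree inside $Y$ for each $N$-atom of $Y{\restriction}\Delta$, and add the constants of these trees to $\Delta$ to obtain $\Delta'$. By safety, $Y{\restriction}\Delta'$ is a model of $P$. Let $Y^\circ$ be a minimal subset of it that has the same $H$-atoms and satisfies its reduct. The reduct depends only on the $H$-atoms, so $Y^\circ$ is an $H$-total model. By induction from the leaves, it contains all the chosen trees.

(2) Suppose that every $H$-total model of either program is a model of the other. An $H$-total model $Y$ of $P$ then contains an $H$-total model $Z$ of $Q$ with the same $H$-atoms. Since $Z\models P$ and $P^Z=P^Y$, we get $Z=Y$. By symmetry, the $H$-total models coincide.

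So if they differ, some $H$-total model of one program violates a rule instance of the other. Apply (1) to the constants of this instance. ∎

### 4.3 Normal programs

Let $P$ and $Q$ be normal, and let $G$ be free of (N1)–(N3). An atom is *upper* if its predicate is terminal, and *lower* otherwise. Let $P_0$ and $Q_0$ consist of the rules whose head is not upper. Upper atoms are $B$-atoms, are never negated, and do not occur in $P_0\cup Q_0$. Since (N2) is absent, $P_0$ and $Q_0$ negate only predicates from $H$, so Lemma 2 applies to them.

A *base* of $P$ is an $H$-total model of $P_0$ that consists of lower atoms. A finite set $F$ of $H$-atoms is *admissible* for a base $Y$ if its lower atoms are in $Y$. Let $P_Y(F)$ be the closure of $F$ under the non-constraint rules of $P^Y$. Its lower atoms lie in $Y$. The $H$-total models of $P$ are exactly the sets $P_Y(F)$ with $Y$ a base and $F\supseteq Y|_H$ admissible.

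**Lemma 3.** $P\equiv_{\langle H,B\rangle}Q$ iff the following hold.

- (i) $P$ and $Q$ have the same bases.
- (ii) $P_Y(F)|_B=Q_Y(F)|_B$ for every base $Y$ and every admissible $F$.
- (iii) For every base $Y$ and every $F\subseteq Y|_H$, we have $Y\subseteq P_Y(F)$ iff $Y\subseteq Q_Y(F)$.

*Proof.* In an $H$-total model $Y'$ with base $Y$, the pair $(F,W)$ has a $P$-escape iff $P_Y(F)$ avoids $W$ and differs from $Y'$. Upper atoms are $B$-atoms. So (i) and (ii) give the same $H$-total models, and (ii) and (iii) give the same pairs with escapes.

Conversely, equivalence implies (i) by Lemma 1. For (ii), consider the pairs $(F,\{b\})$ in $P_Y(F\cup Y|_H)$. For (iii), consider $(F',\emptyset)$ in $Y'=P_Y(Y|_H)$, where $F'$ is $F$ together with the upper $H$-atoms of $Y'$. ∎

**Assume from now on that (i)–(iii) hold for small bases and small $F$.** By Lemma 2(2), (i) then holds in general. By Lemma 2(1), (ii) holds for every base if $F$ is small, because only rule instances over the constants of $F$ and of the programs can fire. We also obtain:

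(†) If an $H$-atom $h$ of a base $Y$ has a $P$-tree with leaves in $Y-h$, then it has such a $Q$-tree.

To see this, shrink $Y$ to a base $Y^\circ$ that agrees with $Y$ over the constants of the $P$-tree, and put $F=Y^\circ|_H-h$. Then $Y^\circ\subseteq P_{Y^\circ}(F)$, so $h\in Q_{Y^\circ}(F)$ by (iii). The first derivation of $h$ gives a $Q$-tree with leaves in $F$. This is also a tree in $Y$, since $Y$ and $Y^\circ$ have the same $H$-atoms over $\Delta'$.

The next lemma shows that masking is the only way for a derivation step of $P$ to leave a model of the reduct of $Q$.

**Lemma 4.** Let $Y$ be a base and let $X\subseteq Y$ satisfy $Q_0^Y$. Let $h\notin X$ be a lower $H$-atom with predicate $v$ that has a $P$-tree with leaves in $X$. Then $Y\setminus X$ contains an atom whose predicate masks $v$.

*Proof.* Suppose not. Let $A$ consist of the inputs and of the vertices with a walk of positive length to $v$. Let $K\supseteq A$ consist of the inputs and the anchors for $v$. Both sets are closed under positive predecessors, and neither contains a terminal vertex. Also $v,\bot\in K$.

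We build a base $Z$ over the constants of $Y$ and of the programs. Its lower $H$-atoms are

- those of $X$, for predicates in $A$;
- those of $Y$, for predicates in $K\setminus A$;
- all atoms, for the remaining lower vertices in $H$.

This fixes $Q_0^Z$. The $N$-atoms of $Z$ are obtained by closing under the rules of $Q_0^Z$ whose head is in $N$.

Consider an instance over these constants that survives in $Q_0^Z$ and has its head predicate (or $\bot$) in $K$. We claim that it survives in $Q_0^Y$. Let $p$ be a predicate negated in it. Then $p\in K$, since otherwise all $p$-atoms are in $Z$. If $p\in K\setminus A$, then $Z$ and $Y$ agree on $p$ by definition. If $p\in A$, then $p$ masks $v$, so $X$, $Y$ and $Z$ agree on $p$. This proves the claim.

By induction along $N$, it follows that $Z|_K\subseteq Y$ and $Z|_A\subseteq X$. Now $Z$ satisfies $Q_0$:

- rules with a head in $N$ hold by construction;
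- rules with a head in $H\cap A$ hold because $X\models Q_0^Y$;
- constraints and the other rules with a head in $K$ hold because $Y\models Q_0$;
- the remaining rules have true heads.

So $Z$ is a base of $Q$, and hence of $P$.

The atoms negated in the given $P$-tree have predicates in $K$, by clause (c) of Definition 2. They are absent from $Y$, hence from $Z$. The leaves of the tree lie in $X|_A$, hence in $Z-h$. So $h\in Z$, and by (†) it has a $Q$-tree with leaves in $Z$. These leaves lie in $Z|_A\subseteq X$, and by the claim the rules of this tree belong to $Q_0^Y$. Thus $h\in X$, a contradiction. ∎

**Proposition 1.** For normal programs conforming to a profile without (N1)–(N3), conditions (i)–(iii) hold as soon as they hold for small bases and small $F$.

*Proof.* It remains to prove (ii) and (iii).

*Condition (ii).* Suppose that $P_Y(F)$ has a $B$-atom outside $Q_Y(F)$. Enlarge $F$ by $H$-atoms of $Y$ and of $Q_Y(F)$ for as long as $Q_Y(F)|_B$ does not change. Put $X=Q_Y(F)$. Then $F=X|_H$, and for every $h\in Y|_H\setminus F$ the set $Q_Y(F+h)$ has a $B$-atom outside $X$.

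Let $h$ be the first $(H\cup B)$-atom outside $X$ that $P$ derives from $F$. It has a $P$-tree whose leaves form a small set $F_0\subseteq F$. If $h$ were a $B$-atom, (ii) for $F_0$ would give $h\in X$. So $h$ is a lower $H$-atom, and it lies in $Y$. By Lemma 4, its predicate $v$ is masked.

Let $b$ be the first $B$-atom outside $X$ that $Q$ derives from $F+h$, and consider its derivation. Every node outside $X$, other than $h$, has a child outside $X$. So every such node lies on a path from $h$ to $b$ that contains no $B$-atom before $b$. No predicate repeats on such a path, since that would give (N3). Hence the part of the derivation outside $X$ has height at most $m$. Each node in $X$ is in $F$ or has a $Q$-tree with leaves in $F$.

Consequently there is a small $F_1$ with $F_0\subseteq F_1\subseteq F$ and $b\in Q_Y(F_1+h)$. Applying (ii) to small sets gives first $b\in P_Y(F_1+h)=P_Y(F_1)$, and then $b\in Q_Y(F_1)\subseteq X$. This is a contradiction.

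*Condition (iii).* Suppose that $Y\subseteq P_Y(F)$ and $Y\not\subseteq Q_Y(F)$, with $F\subseteq Y|_H$ maximal. Put $X=Q_Y(F)\cap Y$ and $D=Y|_H\setminus F$. Then $X|_H=F$ and $D\neq\emptyset$. By (ii), $Y|_B\subseteq X$.

The first atom $h\in D$ that $P$ derives has a $P$-tree with leaves in $F$. By (†), $D\ne\{h\}$. By Lemma 4, the predicate $v$ of $h$ is masked by some $g$ that has an atom in $Y\setminus X$. Anchors for $v$ are not terminal, so $g\in H$ and this atom lies in $D$.

By the maximality of $F$, the program $Q$ derives each atom of $D$ from $F$ and any other atom of $D$. It does so along a path in $Y\setminus X$, which contains no $B$-atom. Since $|D|\ge2$, the vertices $v$ and $g$ lie on a common cycle outside $B$. This is (N3), a contradiction. ∎

### 4.4 Disjunctive programs

**Proposition 2.** Let $P$ and $Q$ conform to a profile without (D1)–(D3). If they are not $\langle H,B\rangle$-equivalent, then the condition of Lemma 1 fails in a small interpretation.

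*Proof.* Only predicates from $H$ are negated. By Lemma 2(2), we may assume that the $H$-total models coincide. So, up to symmetry, some pair $(F,W)$ has a $Q$-escape and no $P$-escape in an $H$-total model $Y$. Choose a $Q$-escape $X$ that maximizes the number of atoms outside $B$ minus the number of $B$-atoms. Note that $X\not\models P^Y$.

The sets $X$ and $Y$ differ on some negated predicate $g$. Otherwise $X$ would be a model of $Q$ and would contain an $H$-total model $Z$ with the same $H$-atoms. Then $Z\models P$ and $P^Z=P^Y$, so $Z$ would be a $P$-escape. In particular, $G$ has a negative edge.

*Case 1: $Y|_B\subseteq X$.* Then $g\notin B$, so $N=\emptyset$. Also $X$ is maximal among the proper subsets of $Y$ that satisfy $Q^Y$.

On $D=Y\setminus X$, draw an edge from each body atom to each head atom of a rule of $Q^Y$. Let $D'$ be a strongly connected component with no incoming edges. A rule violated by $Y\setminus D'$ would have its body in $X$ and no head atom in $X$. So $Y\setminus D'\models Q^Y$, and $D'=D$ by maximality.

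If $|D|\geq2$, then $g$ lies on a cycle outside $B$, which is (D2). Hence $X=Y-a$ for a single atom $a$. Let $\Delta$ contain the constants of $a$ and of a rule of $P^Y$ violated by $X$. In $Y{\restriction}\Delta$, the pair $(X{\restriction}\Delta,\emptyset)$ has a $Q$-escape and no $P$-escape.

*Case 2: $Y|_B\not\subseteq X$.* By the choice of $X$, we cannot obtain a model of $Q^Y$ by adding atoms of $Y$ outside $B$, or by deleting a $B$-atom outside $H$. The vertices that do not reach $B$ are closed under successors, so adding all their atoms from $Y$ would give a model. Hence $X$ already contains these atoms.

If $N\neq\emptyset$, put $T=V$ and $Y'=Y$. If $N=\emptyset$, let $T$ be the set of vertices reached from negative sources, and put $Y'=X\cup Y|_T$. In the latter case $Y'$ gives the same reducts as $Y$. It also satisfies $Q^Y$: a rule whose body lies in $Y'$ but not in $X$ has all its head predicates in $T$. So in both cases $Y'$ is an $H$-total model of both programs. Moreover:

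- no cycle in $T$ that is outside $B$ reaches $B$, since (D2) and (D3b) are absent;
- every vertex of $N$ that reaches $B$ is in $B$, since (D3c) is absent.

Call an atom of $Y'\setminus X$ *missing* if its predicate is a vertex outside $B$. This predicate lies in $T\cap H$ and reaches $B$. Call an $N$-atom of $X$ *needed* if its predicate reaches $B$. A needed atom is a $B$-atom. We assign a rule of $Q^Y$ to each such atom.

- For a missing atom $h$, let $r_h$ be a rule violated by $X+h$. It has $h$ in its body. It has head atoms in $Y'$, and these are missing or belong to $Y'|_B\setminus X$. Its other body atoms are $H$-atoms of $X$, since (D3c) is absent.
- For a needed atom $a$, let $r_a$ be a rule violated by $X-a$. It has $a$ in its head, and its other head atoms in $Y'$ are missing or belong to $Y'|_B\setminus X$. Its body atoms are needed or are $H$-atoms of $X$.

Let $r\in P^Y$ be violated by $X$. It has head atoms in $Y'$, and these are missing or belong to $Y'|_B\setminus X$. Its body atoms are needed or are $H$-atoms of $X$. Starting from $r$, recursively collect $r_h$ for the missing head atoms and $r_a$ for the needed body atoms. The recursion first moves backwards through $N$, and then forwards through vertices of $T\setminus B$ that reach $B$. Both parts are acyclic, so the set $\Delta$ of constants in the collected rules is small.

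Shrink $Y'$ to $Y^\circ$ by Lemma 2(1), and put
$$F^\circ=(X{\restriction}\Delta)|_H,\qquad W^\circ=(Y^\circ{\restriction}\Delta)|_B\setminus X .$$
Then $X{\restriction}\Delta$ is a $Q$-escape for $(F^\circ,W^\circ)$ in $Y^\circ$. By induction over the collected rules, every $Q$-escape for this pair omits each collected $h$ and contains each collected $a$. That is, the pairs $(F^\circ+h,W^\circ)$ and $(F^\circ,W^\circ+a)$ have no $Q$-escapes.

If the condition of Lemma 1 held in $Y^\circ$, there would be a $P$-escape for $(F^\circ,W^\circ)$ that omits each collected $h$ and contains each collected $a$. It would violate $r$, which is impossible. ∎

## 5 Undecidability

### 5.1 Building blocks

Since arities belong to the instance, a vertex $p$ provides any number of independent predicates. We reserve a constant $k$ and treat the atoms $p(k,\bar t,k,\dots,k)$ as atoms of a new predicate with arguments $\bar t$, which we call a *copy* of $p$. Names such as $p_0$ denote fresh nullary copies. The only copy of $\bot$ is $\bot$.

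A *wire* from one atom to another, along a given walk, is a chain of rules with one body atom each that passes through fresh copies of the vertices of the walk. A wire of length 0 identifies its ends. Our arguments are unaffected by atoms that belong to no copy, and by whether inputs are in $B$.

**Lemma 5.** Let $P=Q\cup\{\rho\}$ and let $g_0$ be an $H$-atom. Call $(X,Y)$ *critical* if $Y$ is $H$-total for $P$ or for $Q$, and $X\subseteq Y$ satisfies $Q^Y$ but not $\rho^Y$. Suppose that $g_0\in Y\setminus X$ for every critical pair. Then $P$ and $Q$ have the same $H$-total models.

If in addition every critical pair has a *repair*, that is, a model $X'\subsetneq Y$ of $P^Y$ with $X'|_H\supseteq X|_H$ and $X'|_B\subseteq X$, then $P\equiv_{\langle H,B\rangle}Q$.

*Proof.* No pair with $X|_H=Y|_H$ is critical. So $H$-total models of $Q$ satisfy $\rho$, and $H$-total models of $P$ are $H$-total for $Q$. Every $P$-escape is a $Q$-escape, and repairs turn $Q$-escapes into $P$-escapes. Now apply Lemma 1. ∎

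We reduce from two $\Pi^0_1$-complete problems.

*Universality.* Does a given context-free grammar in Chomsky normal form, with start symbol $S$, generate all of $\{0,1\}^+$? (See Hopcroft and Ullman 1979.)

*Finite unsatisfiability.* Does a given finite set $\Phi$ of implications
$$\varphi_i(\bar x)\to\textstyle\bigvee_j\exists\bar y\,\psi_{ij}(\bar x,\bar y)\qquad(i\geq1)$$
have no finite model? Here $\varphi_i$ and $\psi_{ij}$ are conjunctions of atoms, all of $\bar x$ occur in $\varphi_i$, and empty conjunctions and disjunctions are allowed. Hardness follows from Trakhtenbrot's (1950) theorem for relational sentences without equality. One puts the sentence into negation normal form, and introduces a predicate for each subformula and one for the domain.

### 5.2 Reductions from finite unsatisfiability

The predicates of $\Phi$ serve as inputs. For a vertex $p\in N$, let $\Pi_p$ consist of the rules $p_i(\bar x)\leftarrow\varphi_i,\psi_{ij}$, where the $p_i$ are copies of $p$. If $\Phi$ has a finite model $E$, let $E^+$ be the closure of $E$ under $\Pi_p$.

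**Obstruction (N2).** Take a negative edge from $p\in N$ to a non-terminal $q$. Then $q$ reaches a vertex $r$ that is outside $B$ (possibly $r=\bot$) or has a negative edge to some $s$. Let $Q$ consist of $\Pi_p$, the rules
$$q_0\leftarrow\varphi_i(\bar x),\ \mathit{not}\,p_i(\bar x),$$
and a wire from $q_0$ to $r_0$. To obtain $P$, add $r_0\leftarrow$ in the first case, and $s_0\leftarrow\mathit{not}\,r_0$ in the second.

If $\Phi$ has a finite model, then $E^+$ is an $H$-total model of $Q$ and not a model of $P$.

Suppose that $\Phi$ has none, and let $Y$ be $H$-total for either program. Its input atoms violate some implication, and the corresponding $p_i$-atom is unsupported and hence absent. So every model of $Q^Y$ that contains the input atoms of $Y$ contains $r_0$.

- If $r=\bot$, there is no such $Y$.
- In the second case, $P^Y=Q^Y$.
- If $r\in V\setminus B$, then $Y$ is $H$-total for both programs. For a $Q$-escape $X$ without $r_0$, the set $X+r_0$ is a $P$-escape, since it still lacks an input atom of $Y$.

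So the programs are equivalent.

**Obstruction (D3a).** Take a negative edge from $g\notin H\cap B$ to $q$.

First let $g=p\in N$. If $q=\bot$, use the previous reduction. Otherwise let $Q$ consist of $\Pi_p$, the rules for $q_0$ above, and
$$p_0\vee q_0\leftarrow,\qquad q_*\leftarrow\mathit{not}\,p_0,$$
where $q_*$ is another nullary copy of $q$. Let $P=Q\cup\{q_*\leftarrow\}$. If $\Phi$ has a finite model, then $E^++p_0$ is $H$-total for $Q$ and is not a model of $P$. If not, every $H$-total model $Y$ of either program contains $q_0$. Then $p_0$ is unsupported and absent, so $P^Y=Q^Y$.

Now let $g\in H\setminus B$, and pick $p\in N$. Let $Q$ consist of $\Pi_p$ and
$$g_0\vee p_i(\bar x)\leftarrow\varphi_i(\bar x),\qquad q_0\leftarrow\mathit{not}\,g_0 .$$
Write $\gamma$ for $g_0\vee q_0$, or for $g_0$ if $q=\bot$. Let $P=Q\cup\{\rho\}$ with $\rho=(\gamma\leftarrow)$. Critical pairs satisfy $g_0\in Y\setminus X$, so the $p_i$-atoms of $Y$ are supported by $\Pi_p$.

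If $\Phi$ has no finite model, a critical $X$ cannot contain all input atoms of $Y$, since a violated implication would then force $g_0\in X$. So $X+g_0$ is a repair. If $\Phi$ has a finite model, then in $E^++g_0$ the pair $(E,\emptyset)$ has the $Q$-escape $E^+$ and no $P$-escape.

### 5.3 Reductions from universality

Let $s\ne t$ be constants, and let $e_0,e_1$ be binary inputs that represent labelled edges. If the grammar is not universal, let $E$ be a simple path from $s$ to $t$ that spells a word outside its language.

Given a cycle through a vertex $c$, let $\Gamma$ be the following program, where $\sigma\in\{0,1\}$:
$$
\begin{array}{ll}
\mathit{reach}(s)\leftarrow\mathit{start}, & \mathit{reach}(y)\leftarrow\mathit{reach}(x),e_\sigma(x,y),\\
A(x,y)\leftarrow e_\sigma(x,y)\ \ \text{for }A\to\sigma,\quad & A(x,z)\leftarrow A'(x,y),A''(y,z)\ \ \text{for }A\to A'A'',\\
\mathit{goal}\leftarrow S(s,t), & \mathit{goal}\leftarrow\mathit{reach}(t).
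\end{array}
$$
All predicates other than $e_0,e_1$ are copies of $c$. A body occurrence of such a copy stands for the end of a wire that leads around the cycle to the predecessor of $c$, so that $\Gamma$ conforms to $G$. We use two facts.

- **(Γ1)** If the grammar is not universal, $\Gamma$ derives $\mathit{goal}$ from $E+\mathit{start}$ but not from $E$.
- **(Γ2)** If it is universal and $X$ is closed under $\Gamma$, then closing $X+\mathit{start}$ under $\Gamma$ adds only atoms of $\mathit{start}$, $\mathit{reach}$ and their wires.

For (Γ2), a new atom $\mathit{reach}(t)$ requires a path from $s$ to $t$ in $X$. This path already gives $S(s,t)\in X$ and $\mathit{goal}\in X$.

**Obstructions (N1) and (D1).** Take the cycle inside $N$. Let $P=\Gamma\cup\{\mathit{start}\leftarrow\}$, and let $Q$ be $P$ without the rule $\mathit{goal}\leftarrow\mathit{reach}(t)$. If the grammar is universal, $P$ and $Q$ have the same least model over every set of $H$-atoms, so they are equivalent by Lemma 1. Otherwise the least model of $Q\cup E$ is $H$-total for $Q$ and is not a model of $P$.

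**Obstructions (N3), (D2) and (D3b).** Each of these involves a cycle outside $B$ and a negative edge from some $g$ to some $q$. For (N3), we may assume that (N2) is absent and take $q$ to be an anchor for $v$; then $g\in H$. For (D3b), we may assume that (D3a) is absent, so $g\in H\cap B$.

The program $Q$ contains $\Gamma$, the rule $q_0\leftarrow\mathit{not}\,g_0$, and a wire from $\mathit{goal}$ to an atom $z_0$. Here $z_0$ is a fresh $B$-atom if the cycle reaches $B$, and $z_0=g_0$ otherwise.

For (N3), $Q$ also contains a wire outside $B$ from $v_0$ to $\mathit{start}$. In the other two cases we put $v_0=\mathit{start}$. For (N3) and (D2), $Q$ contains a wire of positive length from $g_0$ to $v_0$. The remaining rules of $Q$, and the rule $\rho$ with $P=Q\cup\{\rho\}$, are as follows. The cases for (N3) refer to Definition 2, and $\gamma$ is as in Section 5.2.

| Case | Further rules of $Q$ | $\rho$ |
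|---|---|---|
| (N3), anchor type (a) | a wire from $q_0$ to $\bot$ | $v_0\leftarrow$ |
| (N3), anchor type (b) | a wire from $q_0$ to $v_0$ | $v_0\leftarrow$ |
| (N3), anchor type (c) | a wire from $q_0$ to $w_0$; the chain formed by $u_0\leftarrow\mathit{not}\,w_0$ and a wire through $N$ from $u_0$ to $v_0$, without its last rule | the last rule of that chain |
| (D2) | none | $v_0\vee q_0\leftarrow$ (just $v_0\leftarrow$ if $q=\bot$) |
| (D3b) | $\gamma\vee d_0\leftarrow$; $\ d_0\leftarrow f$; $\ v_0\leftarrow f$ | $\gamma\vee v_0\leftarrow$ |

In the last row, $d$ is any vertex in $N$ and $f$ is a nullary input.

We claim that every critical pair satisfies $g_0\in Y\setminus X$ and $v_0\in Y$. In the first four rows, suppose that $g_0\notin Y$. Then $q_0\leftarrow$ belongs to $Q^Y$.

- In row 1, this contradicts $Y\models Q$.
- In rows 2 and 4, it makes $X$ satisfy $\rho$, or contradicts $Y\models Q$.
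- In row 3, it gives $w_0\in Y$. Then either $\rho$ is deleted from the reduct, or its body atom is absent from $Y$, because the $N$-atoms of the chain lack support.

So $g_0\in Y$. The wire from $g_0$ to $v_0$ gives $v_0\in Y$, and also $g_0\notin X$ since $v_0\notin X$.

In row 5, $X$ omits the atoms of $\gamma$, so $g_0\in Y\setminus X$ and $d_0\in X$. The atom $d_0$ can then be supported in $Y$ only by $d_0\leftarrow f$. Hence $f\in Y$ and $v_0\in Y$. This proves the claim.

If the grammar is universal, close $X+v_0$ under $\Gamma$ and the wire from $v_0$ to $\mathit{start}$. By (Γ2), all added atoms are outside $B$, and neither $\mathit{goal}$ nor $g_0$ is added. The result lies in $Y$ and is a repair. By Lemma 5, the programs are equivalent.

If the grammar is not universal, take closures under the normal rules of $Q$, reading $\mathit{not}\,g_0$ as false and $\mathit{not}\,w_0$ as true. Let $Y$ be the closure of $E+g_0$ and let $X$ be the closure of $E$. In row 5, add $f$ to the first set and $d_0$ to the second before closing. Then $Y$ is $H$-total.

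Let $W=\{z_0\}$ if the cycle reaches $B$, and $W=\emptyset$ otherwise. In row 5, add $g_0$ to $W$. By (Γ1), $X$ is a $Q$-escape for $(E,W)$. A $P$-escape would contain $v_0$, and hence $\mathit{goal}$ and $z_0$. It would therefore meet $W$, or else contain $g_0$ and equal $Y$. So the programs are not equivalent.

**Obstruction (D3c).** Again assume a negative edge from $g\in H\cap B$ to $q$. Let $r$ reach $B$ and have positive edges from $d\in N$ and from $h\notin B$. Extend the grammar by a nonterminal $U$ with productions $U\to0\mid1\mid UU$.

For each nonterminal $A$, take a copy $A$ of $d$ and a copy $\bar A$ of $h$. Let $n$ be a unary input and $f$ a nullary one. The program $Q$ consists of a wire from $r_0$ to a $B$-atom $z_0$ and the rules
$$
\begin{array}{l}
q_0\leftarrow\mathit{not}\,g_0,\qquad \gamma\vee d_0\leftarrow,\qquad d_0\leftarrow f,\\
A(x,y)\vee\bar A(x,y)\leftarrow n(x),n(y),\\
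A(x,y)\leftarrow f,n(x),n(y),\qquad \bar A(x,y)\leftarrow f,n(x),n(y),\\
r_0\leftarrow e_\sigma(x,y),n(x),n(y),\bar A(x,y)\quad\text{for }A\to\sigma,\\
r_0\leftarrow A'(x,y),A''(y,z),\bar A(x,z)\quad\text{for }A\to A'A'',\\
r_0\leftarrow S(s,t).
\end{array}
$$
Let $P=Q\cup\{\rho\}$, where $\rho$ is $\gamma\vee\bar U(s,t)\leftarrow n(s),n(t)$.

The *nodes* of $X$ are the constants $x$ with $n(x)\in X$. Call $A(x,y)$ *derivable in $X$* if some path in $X$ from $x$ to $y$, through nodes of $X$, spells a word generated by $A$. If $X\models Q^Y$ and $r_0\notin X$, induction on derivations shows that $A(x,y)\in X$ and $\bar A(x,y)\notin X$ for every derivable $A(x,y)$.

As in row 5, every critical pair satisfies $g_0\in Y\setminus X$ and $f\in Y$. So $Y$ contains all atoms $A(x,y)$ and $\bar A(x,y)$ over the nodes of $X$. Also $f\notin X$, since $X$ violates $\rho$.

Suppose that the grammar is universal. If $r_0\in X$, then $X+\bar U(s,t)$ is a repair. If $r_0\notin X$, delete from $X$ every non-derivable $A(x,y)$, and add $\bar A(x,y)$ whenever $x,y$ are nodes and $A(x,y)$ is not derivable. The result satisfies $Q^Y$. Since $S(s,t)$ is not derivable, neither is $U(s,t)$, so the result also satisfies $\rho$. We deleted only $N$-atoms and added only atoms outside $B$, and $g_0$ is still absent. So this is a repair, and the programs are equivalent.

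Suppose that the grammar is not universal. Add $n(x)$ to $E$ for all points $x$ of the path. Let $Y$ be the closure of $E\cup\{g_0,f\}$ under the normal rules, with $\mathit{not}\,g_0$ false. It is $H$-total. Let $X$ consist of $E$, $d_0$, the atoms $A(x,y)$ derivable in $E$, and the atoms $\bar A(x,y)$ for the remaining pairs of nodes. Then $X$ is a $Q$-escape for $(E,\{g_0,z_0\})$. A $P$-escape would omit $r_0$, hence also $\bar U(s,t)$, and so would violate $\rho$. The programs are not equivalent.

All reductions for (N1)–(N3) produce normal programs. We have shown:

**Proposition 3.** If $G$ has one of (N1)–(N3), equivalence of conforming normal programs is $\Pi^0_1$-hard. If $G$ has one of (D1)–(D3), equivalence of conforming disjunctive programs is $\Pi^0_1$-hard.

## 6 Special Cases

Propositions 1–3 settle decidability for every profile. We spell out the result for the familiar parameterizations.

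### 6.1 Uniform and body-relativized equivalence

**Corollary 1.** Consider uniform equivalence of programs that conform to a given graph. For disjunctive programs, it is decidable iff no negative source lies on a cycle. For normal programs, it is decidable iff no vertex masks a vertex with which it shares a cycle.

The first condition covers every pair of programs whose union has no positive recursion between predicates, however negation is used. It also covers recursive programs that negate only non-recursive predicates. The second condition covers, among others, constraint-free normal programs with a common stratification.

**Corollary 2.** If $H$ contains all predicates and $B$ meets every cycle of the dependency graph of $P\cup Q$, then $P\equiv_{\langle H,B\rangle}Q$ can be decided in coNEXPTIME.

Every such $B$ gives a decidable sufficient test for uniform equivalence. This test accepts all strongly equivalent pairs, and it accepts at least as many pairs when $B$ is made smaller.

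### 6.2 Head-relativized equivalence and positive programs

If $B$ contains all predicates, the problem for disjunctive programs is decidable iff $N$ contains no cycle and no negative source. The case $N=\emptyset$ is strong equivalence.

For graphs without negative edges, both lists of obstructions reduce to (N1), whatever $B$ is. So equivalence of positive programs is decidable for a graph exactly when $H$ meets every cycle. Sagiv's decidable case and Shmueli's undecidable case are the two extremes of this statement.

## 7 Discussion

It remains to establish the complexity bounds.

*Proof of Theorem 1.* Inequivalence is semi-decidable by enumerating contexts. With Proposition 3, this gives $\Pi^0_1$-completeness in the presence of an obstruction.

Over a small set of constants, the programs have only exponentially many ground instances. Also, $H$-totality can be checked through supportedness. For normal programs, Proposition 1 therefore lets us guess a small violation of Lemma 3 and verify it in exponential time by computing closures.

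For disjunctive programs, the proof of Proposition 2 yields one of three small certificates, up to exchanging $P$ and $Q$:

- an $H$-total model of one program that is not a model of the other;
- a model $Y$ and an $H$-atom $a\in Y$ such that $Y-a$ satisfies $Q^Y$ but not $P^Y$, where $N=\emptyset$;
- the sets $Y^\circ$ and $X{\restriction}\Delta$, together with $r$ and the collected rules.

The properties used in that proof can be checked in exponential time, and they imply inequivalence. So both problems are in coNEXPTIME, uniformly in $G$.

For hardness, take one vertex $g\in H$ with a positive and a negative edge to $\bot$. This profile has no obstruction. Satisfiability of equality-free relational $\exists^*\forall^*$-sentences is NEXPTIME-complete (Lewis 1980). Put such a sentence into clausal form with Skolem constants, and use copies of $g$ as its predicates. Write each clause as a constraint, made safe by a domain predicate whose facts list the constants. The resulting normal program is equivalent to $\{\bot\leftarrow\}$ iff the sentence is unsatisfiable. ∎

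By the proof of Lemma 1, the separating contexts in the decidable cases can be taken to consist of ground facts and ground rules $a\leftarrow w$ over exponentially many constants. A propositional checker for $\langle H,B\rangle$-equivalence is therefore complete in these cases after one grounding of computable size.

## 8 Conclusion

We have classified the decidability of $\langle H,B\rangle$-equivalence for safe function-free programs by their dependency graphs, for all head and body alphabets, and for both normal and disjunctive programs.

The classification takes no account of arities or of the way variables occur within rules. A graph with an obstruction can still have decidable subclasses, the ground programs being the simplest example. Refining the dichotomy by such parameters, admitting built-in predicates, and finding the exact complexity for each individual obstruction-free graph are left for future work.
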